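\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\COT}{\mathit{COT}}
\newcommand{\LevMed}{\operatorname{LevMed}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\BL}{\mathrm{BL}_1(\R)}
\newcommand{\konvW}{\xrightarrow{\;\mathcal{D}\;}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{An Elementary Proof of the Limit Laws for\\ Circular Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference with the optimal transport distance on the circle rests on a central limit theorem of Hundrieser, Klatt and Munk. We give a short proof that treats equal and unequal population measures together and places no assumption on either. The distance is an infimum over a constant shift. Its first-order variation is a decreasing limit, hence a second infimum, and it is computed by exchanging the two. The optimal shift therefore never has to be differentiated or even estimated. The only limit theorem required is the central limit theorem in finite dimensions. Asymptotic normality follows as soon as one level set has Lebesgue measure zero, which is weaker than the three original regularity conditions. The same two lemmas give the two-sample limits and almost sure consistency of the bootstrap.
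\end{abstract}

\section{Introduction}

Optimal transport (OT) measures the discrepancy between two probability distributions by the least cost of moving one onto the other \cite{Villani}. For directional data the ground space is the circle $S^1=\R/\mathbb{Z}$, which we identify with $[0,1)$, and the natural cost is the arc length $\rho(x,y)=\min(|x-y|,1-|x-y|)$. The circular OT (COT) distance between probability measures $\mu$ and $\nu$ is
\[
 \COT(\mu,\nu):=\inf_\pi\int\rho(x,y)\,d\pi(x,y),
\]
where $\pi$ runs through their couplings. With $F_\mu(t):=\mu([0,t])$ it has the classical representation
\begin{equation}\label{eq:formula}
 \COT(\mu,\nu)=\inf_{\alpha\in\R}\int_0^1|F_\mu(t)-F_\nu(t)-\alpha|\,dt,
\end{equation}
see \cite{Werman,Cabrelli,Delon} or Remark~\ref{rem:duality} below. The smallest minimizing $\alpha$ is called the \emph{level median} of $F_\mu-F_\nu$.

Tests and confidence intervals require the limit law of $\COT(\hat\mu_n,\nu)$, where $\hat\mu_n$ is the empirical measure of an i.i.d.\ sample $X_1,\dots,X_n\sim\mu$. This law was found by Hundrieser, Klatt and Munk \cite[Theorems 3.1 and 3.2]{HKM}. Let $\B$ be a standard Brownian bridge and $\B_{F_\mu}:=\B\circ F_\mu$. They show for every $\mu$ that
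\begin{equation}\label{eq:null}
 \sqrt n\,\COT(\hat\mu_n,\mu)\konvW\inf_{\alpha\in\R}\int_0^1|\B_{F_\mu}(t)-\alpha|\,dt,
\end{equation}
and for $\mu\ne\nu$, under conditions (A1)--(A3) recalled in Section~\ref{sec:empirical}, that
\begin{equation}\label{eq:alt}
 \sqrt n\,\big(\COT(\hat\mu_n,\nu)-\COT(\mu,\nu)\big)\konvW\mathcal N\big(0,\sigma^2_{\mu|\nu}\big)
\end{equation}
with an explicit variance. Their proof combines Donsker's theorem with the functional delta method. The hard step, and the reason for the conditions, is Hadamard differentiability of the level median, which they take from \cite{CFG}. The resulting derivative then cancels from the limit.

Later work offers other routes. Hundrieser, Klatt, Staudt and Munk \cite[Theorem 2.2]{HKSM} treat general costs and express the limit as the supremum of a Gaussian process over the Kantorovich potentials. This covers all pairs $\mu,\nu$ on the circle. It requires the Donsker property of the dual function class, directional Hadamard differentiability of the dual problem and the delta method. To reach \eqref{eq:alt} one must then identify the potentials. Goldfeld et al.\ \cite[Proposition 1]{GKRS} give a general delta method for Lipschitz functionals over Donsker classes, in which the directional derivative remains to be computed. On the real line there is no shift $\alpha$, and one can combine a central limit theorem in $L^1$ with a pointwise expansion of the absolute value, see \cite{dBGM,BDM,XuHuang} and the survey \cite{survey}.

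The present proof is closest to these arguments on the line. Its point is that the shift costs nothing: the pointwise expansion is \emph{monotone}, so it passes through the infimum in \eqref{eq:formula}. This yields one explicit limit law for all $\mu$ and $\nu$ (Theorem~\ref{thm:main}), of which \eqref{eq:null} and \eqref{eq:alt} are special cases. A variance bound for step function approximations then reduces the probabilistic part to the multivariate central limit theorem. We use no functional central limit theorem, no delta method theorem and no stability result for medians or potentials.

The contribution is the proof, since the limit laws are known and the devices are classical. Monotonicity of difference quotients is a basic fact of convex analysis \cite[Theorem 23.1]{Rockafellar}, where exchanging infima is a familiar way to handle optimal value functions. That pointwise derivatives suffice for Lipschitz maps is explained in \cite{Shapiro}. The passage from finite-dimensional distributions to integral functionals follows a standard approximation scheme, see \cite[Theorem 3.2]{Billingsley} and \cite{CK}.

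Section~\ref{sec:expansion} contains the deterministic half of the argument. Section~\ref{sec:limits} starts with the probabilistic half, derives the limit laws in Section~\ref{sec:empirical}, and treats the bootstrap in Section~\ref{sec:bootstrap}. Section~\ref{sec:discussion} comments on the scope of the method.

\section{Circular Optimal Transport: A Monotone Expansion}\label{sec:expansion}

Let $\lambda$ be Lebesgue measure on $[0,1)$ and $L^1:=L^1(\lambda)$. Integrals without further indication are taken over $[0,1)$ with respect to $\lambda$. For $f\in L^1$ put
\[
 \|f\|_\circ:=\inf_{\alpha\in\R}\|f-\alpha\|_1 .
\]
This is a seminorm, it is at most $\|f\|_1$, and it does not change when a constant is added to $f$. The map $\alpha\mapsto\|f-\alpha\|_1$ is continuous and tends to infinity with $|\alpha|$, so it has a smallest minimizer $\LevMed(f)$.

Fix probability measures $\mu,\nu$ on $S^1$. With the convention $\sign(0)=0$, define
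\[
 G:=F_\mu-F_\nu-\LevMed(F_\mu-F_\nu),\qquad H:=\sign(G),\qquad Z:=\{t\in[0,1):G(t)=0\}.
\]
All we need to know about the level median is that $\|G\|_\circ=\|G\|_1$. For $r>0$ and $f\in L^1$ let
\[
 \Psi_r(f):=\|rG+f\|_\circ-r\|G\|_\circ .
\]
By the triangle inequality, $\Psi_r$ is $1$-Lipschitz on $L^1$. By \eqref{eq:formula}, any probability measures $\mu',\nu'$ satisfy the exact identity
\begin{equation}\label{eq:identity}
 r\big(\COT(\mu',\nu')-\COT(\mu,\nu)\big)=\Psi_r\big(r(F_{\mu'}-F_\mu)-r(F_{\nu'}-F_\nu)\big).
\end{equation}

\begin{lemma}\label{lem:expansion}
For every $f\in L^1$, as $r\to\infty$, the value $\Psi_r(f)$ decreases to
\[
 \Psi(f):=\inf_{\alpha\in\R}\left\{\int H\cdot(f-\alpha)+\int_Z|f-\alpha|\right\}.
\]
If $\lambda(Z)=0$, then $\Psi(f)=\int Hf$.
\end{lemma}

\begin{proof}
Since $\|G\|_\circ=\|G\|_1$, we have
\begin{equation}\label{eq:J}
 \Psi_r(f)=\inf_{\alpha\in\R}J(r,\alpha),\qquad J(r,\alpha):=\int\big(|rG+f-\alpha|-r|G|\big).
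\end{equation}
For real numbers $g$ and $y$,
\begin{equation}\label{eq:pointwise}
 |rg+y|-r|g|=
 \begin{cases}
  \max\{\sign(g)\,y,\ -\sign(g)\,y-2r|g|\}&\text{if }g\ne0,\\
  |y|&\text{if }g=0.
 \end{cases}
\end{equation}
This expression is nonincreasing in $r$ and at most $|y|$ in absolute value. By dominated convergence, $J(r,\alpha)$ decreases to the term in braces in the definition of $\Psi(f)$. Hence $\Psi_r(f)$ is nonincreasing in $r$, and
\[
 \lim_{r\to\infty}\Psi_r(f)=\inf_r\inf_\alpha J(r,\alpha)=\inf_\alpha\inf_rJ(r,\alpha)=\Psi(f).
\]
The limit is finite because $|\Psi_r(f)|\le\|f\|_1$, and in particular $\Psi(0)=0$. If $\lambda(Z)=0$, the latter reads $\inf_\alpha(-\alpha\int H)=0$. Thus $\int H=0$, and the last claim follows.
\end{proof}

\begin{remark}\label{rem:duality}
For completeness we derive \eqref{eq:formula}, which was not used in Lemma~\ref{lem:expansion}. The Kantorovich--Rubinstein theorem \cite[Theorem 1.14]{Villani} states that $\COT(\mu,\nu)$ is the supremum of $\int\varphi\,d(\mu-\nu)$ over all $1$-Lipschitz functions $\varphi$ on $S^1$. Up to constants, these are the functions $\varphi(x)=\int_x^1h$ with $|h|\le1$ and $\int h=0$. Fubini's theorem gives
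\[
 \int\varphi\,d(\mu-\nu)=\int h\cdot(F_\mu-F_\nu)=\int hG\le\|G\|_1 .
\]
Now $\Psi(0)=0$ means that $|\int H|\le\lambda(Z)$. So $h=H+c\mathbf 1_Z$ has integral zero for some $c\in[-1,1]$, and this choice attains the bound.
\end{remark}

\section{Limit Distributions}\label{sec:limits}

Write $\U_n:=\sqrt n(F_{\hat\mu_n}-F_\mu)$ for the empirical process. Both $\U_n$ and $\B_{F_\mu}$ are centered with covariance $F_\mu(s\wedge t)-F_\mu(s)F_\mu(t)$. By the multivariate central limit theorem, the finite-dimensional distributions of $\U_n$ converge to those of $\B_{F_\mu}$. The increment of either process over $(s,t]$ has variance $p(1-p)$, where $p=F_\mu(t)-F_\mu(s)$. Both are therefore examples, with $K=F_\mu$, of processes $W$ such that
\begin{equation}\label{eq:increments}
 \E\big[(W(t)-W(s))^2\big]\le K(t)-K(s)\qquad\text{for }0\le s\le t<1
\end{equation}
for some nondecreasing $K\colon[0,1)\to[0,1]$.

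All processes below have bounded c\`adl\`ag paths. They are pathwise $L^1$-limits of the step processes in the next proof, and hence random elements of $L^1$. We denote by $\BL$ the set of $1$-Lipschitz functions $\Phi\colon\R\to[-1,1]$.

\begin{lemma}\label{lem:convergence}
Let $W,W_1,W_2,\dots$ satisfy \eqref{eq:increments}, each with its own $K$, and let the finite-dimensional distributions of $W_n$ converge to those of $W$. If $1$-Lipschitz maps $T_n\colon L^1\to\R$ converge pointwise to $T\colon L^1\to\R$, then $T_n(W_n)\konvW T(W)$.
\end{lemma}

\begin{proof}
For $D\in\N$ let $W^D(t):=W(\lfloor Dt\rfloor/D)$, and put $K(1):=1$. By the Cauchy--Schwarz inequality and \eqref{eq:increments},
\begin{equation}\label{eq:step}
 \big(\E\|W-W^D\|_1\big)^2\le\int\E\big[(W-W^D)^2\big]\le\frac1D\sum_{k=0}^{D-1}\Big(K\big(\tfrac{k+1}D\big)-K\big(\tfrac kD\big)\Big)\le\frac1D .
\end{equation}
The same bound holds for every $W_n$.

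For fixed $D$ we have $W_n^D\konvW W^D$ in a $D$-dimensional space of step functions. The common Lipschitz constant makes $T$ $1$-Lipschitz and the convergence $T_n\to T$ uniform on bounded subsets of that space. Hence $T_n(W_n^D)-T(W_n^D)\to0$ in probability, and so $T_n(W_n^D)\konvW T(W^D)$. Together with \eqref{eq:step} this gives, for each $\Phi\in\BL$,
\[
 \limsup_{n\to\infty}\big|\E\,\Phi(T_n(W_n))-\E\,\Phi(T(W))\big|\le\frac2{\sqrt D}.
\]
Let $D\to\infty$.
\end{proof}

\subsection{Limit Laws for the Empirical Distance}\label{sec:empirical}

The two lemmas combine directly.

\begin{theorem}\label{thm:main}
For arbitrary probability measures $\mu,\nu$ on $S^1$, as $n\to\infty$,
\[
 \sqrt n\,\big(\COT(\hat\mu_n,\nu)-\COT(\mu,\nu)\big)\konvW
 \inf_{\alpha\in\R}\left\{\int H\cdot(\B_{F_\mu}-\alpha)+\int_Z|\B_{F_\mu}-\alpha|\right\}.
\]
In particular,
\[
 \sqrt n\,\COT(\hat\mu_n,\mu)\konvW\inf_{\alpha\in\R}\int|\B_{F_\mu}-\alpha|=\int\big|\B_{F_\mu}-\LevMed(\B_{F_\mu})\big|.
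\]
\end{theorem}

\begin{proof}
By \eqref{eq:identity}, the first statistic equals $\Psi_{\sqrt n}(\U_n)$. By Lemmas~\ref{lem:expansion} and~\ref{lem:convergence} it converges in distribution to $\Psi(\B_{F_\mu})$. For $\mu=\nu$ we have $H=0$ and $Z=[0,1)$.
\end{proof}

For the normal limit, the conditions imposed in \cite{HKM} are as follows in our notation.
\begin{itemize}
 \item[\textbf{(A1)}] Both $\mu$ and $\nu$ admit continuous densities on $S^1$.
 \item[\textbf{(A2)}] The derivative $G'$ has finitely many zeros.
 \item[\textbf{(A3)}] The set $Z$ consists of points $t_1<\dots<t_N$, at none of which $G'$ vanishes.
\end{itemize}
They make $Z$ finite; by Rolle's theorem the first two already do. We need only the following consequence.
\begin{itemize}
 \item[\textbf{(A)}] The set $Z$ has Lebesgue measure zero.
\end{itemize}

\begin{example}
Suppose that $\mu$ and $\nu$ have densities $p$ and $q$ with $p\ne q$ almost everywhere. Then $G'=p-q\ne0$ almost everywhere. A zero of $G$ at which $G'$ exists and is nonzero is isolated in $Z$, and there are only countably many isolated points. So (A) holds. This covers any two distinct real-analytic densities on $S^1$, for instance any two distinct members of the von Mises, cardioid and wrapped Cauchy families.
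\end{example}

\begin{theorem}\label{thm:normal}
Under \textup{(A)}, as $n\to\infty$,
\[
 \sqrt n\,\big(\COT(\hat\mu_n,\nu)-\COT(\mu,\nu)\big)\konvW\mathcal N\big(0,\sigma^2_{\mu|\nu}\big),
\]
where $\sigma^2_{\mu|\nu}=\Var\big[\int H\,\B_{F_\mu}\big]=\Var[\varphi(X_1)]$ for $\varphi(x):=\int_x^1H$. If \textup{(A1)--(A3)} hold, put $t_0:=0$, $t_{N+1}:=1$, $I_i:=(t_i,t_{i+1})$ and $h_i:=H\big((t_i+t_{i+1})/2\big)$. Then
\[
 \sigma^2_{\mu|\nu}=\sum_{i=0}^N\int_{I_i}\!\int_{I_i}F_\mu(s\wedge t)\,ds\,dt
 +2\sum_{0\le j<i\le N}h_ih_j\,(t_{i+1}-t_i)\int_{I_j}F_\mu-\Big(\int HF_\mu\Big)^2 .
\]
\end{theorem}

\begin{proof}
By the last claim of Lemma~\ref{lem:expansion}, the limit in Theorem~\ref{thm:main} is $\int H\,\B_{F_\mu}$. This is a centered Gaussian variable with variance
\[
 \int_0^1\!\!\int_0^1H(s)H(t)F_\mu(s\wedge t)\,ds\,dt-\Big(\int HF_\mu\Big)^2,
\]
which is also the variance of $\int_0^1H(t)\mathbf 1\{X_1\le t\}\,dt=\varphi(X_1)$. Under (A1)--(A3), $G$ is continuous, so $H=h_i\in\{-1,1\}$ on each nonempty $I_i$. Split the double integral into the rectangles $I_j\times I_i$, and use that $s\wedge t=s$ for $s\in I_j$, $t\in I_i$ and $j<i$.
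\end{proof}

This completes the proof of \eqref{eq:null} and \eqref{eq:alt}. The rest of the paper records further consequences of the two lemmas.

\begin{remark}[A bound on the remainder]\label{rem:remainder}
Assume (A), and let $R_n:=\Psi_{\sqrt n}(\U_n)-\int H\,\U_n$. Then
\[
 \sqrt n\,\big(\COT(\hat\mu_n,\nu)-\COT(\mu,\nu)\big)=\frac1{\sqrt n}\sum_{i=1}^n\big(\varphi(X_i)-\E\varphi(X_1)\big)+R_n .
\]
Lemma~\ref{lem:expansion} gives $R_n\ge0$. Taking $\alpha=0$ in \eqref{eq:J} and using \eqref{eq:pointwise} gives $R_n\le2\int(|\U_n|-\sqrt n|G|)_+$. Since $(x-a)_+\le\min\{x,x^2/(4a)\}$ for $x\ge0$ and $a>0$, and since $\E[\U_n(t)^2]\le1/4$, we obtain
\[
 \E|R_n|\le\int\min\Big\{1,\frac1{8\sqrt n\,|G|}\Big\}\longrightarrow0 .
\]
For the normal limit alone, Lemma~\ref{lem:convergence} can thus be replaced by the central limit theorem for the bounded real variables $\varphi(X_i)$.
\end{remark}

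\begin{remark}[Two samples]
Let $\hat\nu_m$ be the empirical measure of an independent i.i.d.\ sample $Y_1,\dots,Y_m\sim\nu$, with empirical process $\U'_m$. Let $n,m\to\infty$ with $d:=m/(n+m)\to\delta\in(0,1)$. For $r=\sqrt{nm/(n+m)}$, the argument of $\Psi_r$ in \eqref{eq:identity} is $\sqrt d\,\U_n-\sqrt{1-d}\,\U'_m$. It satisfies \eqref{eq:increments} with $K=d\cdot F_\mu+(1-d)\cdot F_\nu$. With an independent copy $\B'$ of $\B$, the two lemmas give
\[
 r\big(\COT(\hat\mu_n,\hat\nu_m)-\COT(\mu,\nu)\big)\konvW\Psi\big(\sqrt\delta\,\B_{F_\mu}-\sqrt{1-\delta}\,\B'_{F_\nu}\big).
\]
For $\mu=\nu$ this is the law in \eqref{eq:null}. Under (A) it is centered normal with variance $\delta\Var[\varphi(X_1)]+(1-\delta)\Var[\varphi(Y_1)]$. (In Remark 2 of the arXiv version of \cite{HKM}, these two weights are misprinted as their square roots.)
\end{remark}

\subsection{Limit Laws for the Bootstrapped Distance}\label{sec:bootstrap}

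Let $\hat\mu^*_{n,m}$ be the empirical measure of $m$ independent draws from $\hat\mu_n$. We call a bootstrap statistic $S_n^*$ \emph{strongly consistent} for $S_n$ if
\[
 \sup_{\Phi\in\BL}\big|\E[\Phi(S_n^*)\mid X_1,\dots,X_n]-\E[\Phi(S_n)]\big|\longrightarrow0\qquad\text{almost surely.}
\]
The next result contains \cite[Theorem 3.3]{HKM}. That theorem asserts convergence in probability, with $m=o(n)$ in part (i), and with $m=n$ and (A1)--(A3) in part (ii).

\begin{theorem}\label{thm:bootstrap}
Let $m=m_n$ be any sequence of positive integers tending to infinity.
\begin{itemize}
 \item[\textup{(i)}] For every $\mu$, the statistic $\sqrt m\,\COT(\hat\mu^*_{n,m},\hat\mu_n)$ is strongly consistent for $\sqrt n\,\COT(\hat\mu_n,\mu)$.
 \item[\textup{(ii)}] Under \textup{(A)}, the statistic $\sqrt m\,\big(\COT(\hat\mu^*_{n,m},\nu)-\COT(\hat\mu_n,\nu)\big)$ is strongly consistent for $\sqrt n\,\big(\COT(\hat\mu_n,\nu)-\COT(\mu,\nu)\big)$.
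\end{itemize}
\end{theorem}

\begin{proof}
The bounded Lipschitz distance metrizes weak convergence on $\R$. It therefore suffices to show that, for almost every data sequence, the bootstrap statistics have the limits found in Theorems~\ref{thm:main} and~\ref{thm:normal}. By the Glivenko--Cantelli theorem we may fix a sequence with $\varepsilon_n:=\sup_t|F_{\hat\mu_n}(t)-F_\mu(t)|\to0$.

The process $\U_n^*:=\sqrt m(F_{\hat\mu^*_{n,m}}-F_{\hat\mu_n})$ satisfies \eqref{eq:increments} with $K=F_{\hat\mu_n}$. It is a sum of independent centered terms bounded by $m^{-1/2}$, and its covariance tends to that of $\B_{F_\mu}$. By Lindeberg's theorem, its finite-dimensional distributions converge to those of $\B_{F_\mu}$. Lemma~\ref{lem:convergence} with $T_n=\|\cdot\|_\circ$ proves (i).

The statistic in (ii) is $T_n(\U_n^*)$ for the $1$-Lipschitz map
\[
 T_n(f):=\|\sqrt m\,G_n+f\|_\circ-\sqrt m\,\|G_n\|_\circ,\qquad G_n:=G+F_{\hat\mu_n}-F_\mu .
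\]
For $0<r\le\sqrt m$, the triangle inequality gives
\[
 -T_n(-f)\le T_n(f)\le\|rG_n+f\|_\circ-r\|G_n\|_\circ\le\Psi_r(f)+2r\varepsilon_n .
\]
Letting $n\to\infty$ and then $r\to\infty$ shows that $\limsup_nT_n(f)\le\int Hf$ for every $f\in L^1$. Applied to $-f$, together with the first inequality, this yields $\liminf_nT_n(f)\ge\int Hf$. Hence $T_n(f)\to\int Hf$, and Lemma~\ref{lem:convergence} proves (ii).
\end{proof}

\begin{remark}
Part (i) allows $m=n$. This is compatible with the failure of the naive bootstrap for nonlinear derivatives \cite{Duembgen}, which concerns the different statistic $\sqrt n\,\big(\COT(\hat\mu^*_{n,n},\mu)-\COT(\hat\mu_n,\mu)\big)$. The same distinction is drawn for smoothed Wasserstein distances in \cite{GKNR}.
\end{remark}

\section{Discussion and Outlook}\label{sec:discussion}

The limit laws depend on the minimal value in \eqref{eq:formula}, and that value is easier to control than the point where it is attained. Conditions (A1)--(A3) serve to control the point. For the value, the form of the limit is decided by the set $Z$. When $Z$ is the whole circle we get \eqref{eq:null}, when it is a null set we get \eqref{eq:alt}, and Theorem~\ref{thm:main} describes all cases in between.

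Independence of the observations entered Theorem~\ref{thm:main} only through finite-dimensional convergence and the bound \eqref{eq:increments}, so the proof applies to any sampling scheme that provides these two facts. The choice of cost is more essential. For $\rho^p$ with $p>1$ the transport cost is no longer a seminorm of $F_\mu-F_\nu$, and identity \eqref{eq:identity} is lost. For such costs the general theory of \cite{HKSM} applies, and our argument does not replace it.

\end{document}
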